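# Characterising Dung's Semantics by Local Extension Rankings and Directionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extension-ranking semantics order the sets of arguments of a finite argumentation framework by plausibility. We ask which extension semantics can arise as their most plausible sets. Call a ranking *local* if its comparison of two complete extensions depends only on how often each tree-unfolded neighbourhood of radius $o(\sqrt n)$ occurs, where $n$ is the number of arguments. We prove that if the most plausible sets of a local ranking are complete extensions and satisfy directionality, then they are given by the grounded, the complete or the preferred semantics. If a local cut-off is allowed and directionality is weakened to two special cases, the only further non-trivial possibility is the stable semantics. For rankings and cut-offs that are invariant under replication the radius may be $o(n)$, whereas radius $n$ admits continuum many semantics. For first-order definable rankings and cut-offs, the classification holds on frameworks without short undirected cycles. Finally, no local or first-order definable ranking yields the ideal or the eager semantics, and no total one yields the preferred or the semi-stable semantics.

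**Keywords:** Abstract Argumentation, Extension-ranking Semantics, Principle-based Approach, Locality

## 1. Introduction

An abstract argumentation framework (AF) [1] records which arguments attack which, and an *extension semantics* says which sets of arguments may be accepted together. Dung proposed the grounded, complete, preferred and stable semantics, and many others have followed. The principle-based approach [2] compares these proposals by their properties. A further aim of that approach is to obtain representation and impossibility results [3], which concern all conceivable semantics. The basic principles of admissibility, reinstatement and directionality do not suffice for this: as we will see, continuum many semantics satisfy all three.

Skiba, Rienstra, Thimm, Heyninck and Kern-Isberner [4, 5] offer a different account of what a semantics is. Their *extension-ranking semantics* compare two sets of arguments by simple criteria, such as their conflicts or the arguments they leave unattacked. Aggregating the criteria gives a preorder, and suitable choices recover the classical extensions as the most plausible sets. This raises the question of what else can be recovered.

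**Example 1.** Two experts contradict each other, and the second also contradicts himself. We model this by $F_1=(\{a,b\},\{(a,b),(b,a),(b,b)\})$. Let $F_2$ be the same AF without the self-attack. The ideal semantics [6] accepts $\{a\}$ in $F_1$ and $\emptyset$ in $F_2$. So a ranking for this semantics must put $\{a\}$ above $\emptyset$ in $F_1$ and below it in $F_2$. Here a look at the attackers of $b$ tells the two cases apart. Could some combination of criteria of this sort work in every AF?

There are infinitely many criteria and aggregation methods, so trying them one at a time cannot give a negative answer. We treat them together. A ranking is *local* if its verdict on two complete extensions depends only on how many arguments have each possible view of their surroundings. The dependence may be arbitrary, and the radius of the views may grow as $o(\sqrt n)$. Our contributions are the following.

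- We consider semantics that select complete extensions, are not always empty, and satisfy two special cases of directionality. Among these, the ones obtained from a local ranking with a local cut-off are exactly Dung's four (Theorem 2). With full directionality and no cut-off, exactly the grounded, complete and preferred semantics remain (Corollary 3).
- For rankings and cut-offs that are invariant under replication, we determine how much locality is needed. Every sublinear radius gives the same four semantics, and radius $n$ gives continuum many (Theorem 7).
- We extend the classification to first-order definable rankings and cut-offs, on AFs without short undirected cycles (Theorem 8).
- We show that no local or first-order definable ranking yields the ideal or the eager semantics, and that no total one yields the preferred or the semi-stable semantics (Theorem 9).

Section 2 fixes notation and Section 3 introduces locality. Section 4 contains the characterisation, Section 5 varies the notion of locality, and Section 6 gives the impossibility results. We discuss related work in Section 7 and conclude in Section 8. Proofs are in the appendices.

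## 2. Preliminaries

### 2.1. Extension Semantics

An AF is a finite, possibly empty, directed graph $F=(A,R)$. We write $a^-$ for the attackers of $a$, and $a^+$ and $E^+$ for the arguments attacked by $a$ and by a set $E$. The subframework induced by $U\subseteq A$ is $F{\downarrow}U$, and $F\sqcup G$ is a disjoint union. The symbol $\subset$ denotes proper inclusion.

A set $E$ *defends* $a$ if $a^-\subseteq E^+$. It is *conflict-free* if $E\cap E^+=\emptyset$, and *admissible* ($\mathsf{ad}$) if it also defends its members. It is *complete* ($\mathsf{co}$) if it is admissible and contains every argument it defends. A complete extension $E$ is

- *grounded* ($\mathsf{gr}$) if it is the least complete extension;
- *preferred* ($\mathsf{pr}$) if it is a maximal complete extension;
- *stable* ($\mathsf{st}$) if $E\cup E^+=A$;
- *semi-stable* ($\mathsf{sst}$) if $E\cup E^+$ is maximal among complete extensions.

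Semi-stable extensions exist and are preferred [7]. The *ideal* ($\mathsf{id}$) and the *eager* ($\mathsf{eg}$) extension are the largest admissible sets contained in all preferred and in all semi-stable extensions, respectively. Both are complete [6, 8].

For $E\in\mathsf{co}(F)$, the labelling $\lambda_E$ takes the value $1$ on $E$, $0$ on $E^+$, and $\frac12$ elsewhere. We say that $E$ *decides* $a$ if $\lambda_E(a)\ne\frac12$. Put $\mathrm{nor}(x_1,\dots,x_m)=1-\max(x_1,\dots,x_m)$, with $\mathrm{nor}()=1$. By [9], $E\mapsto\lambda_E$ is a bijection from $\mathsf{co}(F)$ to the maps $\lambda:A\to\{0,\frac12,1\}$ with

$$\lambda(a)=\mathrm{nor}\big(\lambda(b):b\in a^-\big)\quad\text{for all }a\in A.\tag{1}$$

An extension semantics $\sigma$ assigns a set $\sigma(F)\subseteq2^A$ to every AF. It is *non-trivial* if $\sigma(F)\neq\emptyset$ for some $F$. It is *complete-based* if always $\sigma(F)\subseteq\mathsf{co}(F)$, which amounts to the principles of admissibility and reinstatement.

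A set $U$ is *unattacked* if no argument outside $U$ attacks a member of $U$. The semantics $\sigma$ satisfies *directionality* if $\sigma(F{\downarrow}U)=\{E\cap U\mid E\in\sigma(F)\}$ for all $F$ and all unattacked $U$. This holds for $\mathsf{ad}$, $\mathsf{gr}$, $\mathsf{co}$, $\mathsf{pr}$ and $\mathsf{id}$ [2, 3].

### 2.2. Extension-ranking Semantics

We recall the notions of [5]. An *extension-ranking semantics* $\tau$, or *ranking* for short, assigns to every AF a preorder $\sqsupseteq_F$ on $2^A$, with strict part $\sqsupset_F$. It is *total* if all these preorders are total. The maximal sets are called *most plausible* and form $\max_\tau(F)$. The ranking satisfies

- *$\sigma$-soundness* if always $\max_\tau(F)\subseteq\sigma(F)$, and *$\sigma$-generalisation* if equality always holds;
- *strong reinstatement* if $E\cup\{a\}\sqsupset_F E$ whenever $a\notin E$ is defended by $E$ and neither attacks nor is attacked by $E$.

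The main rankings of [5] combine *base relations* lexicographically. Four base relations minimise, by inclusion or by cardinality, the following sets: the conflicts of $E$, its undefended members, the non-members it consistently defends, and $\mathsf{Unatt}(E)=A\setminus(E\cup E^+)$. The first three sets are empty when $E$ is complete. Two further base relations minimise or maximise $E$ itself by inclusion. We call all of these the *standard base relations*.

Throughout, semantics and rankings are invariant under renaming of arguments.

## 3. Local Extension-ranking Semantics

We describe the surroundings of an argument by colour refinement (see [10]). Double braces denote multisets.

**Definition 1.** Let $F=(A,R)$ and $E,E'\subseteq A$. The *view* $v_0(a)$ records whether $a\in E$ and whether $a\in E'$. The view of radius $k+1$ is

$$v_{k+1}(a)=\big(v_k(a),\ \{\!\{v_k(b)\mid b\in a^-\}\!\},\ \{\!\{v_k(b)\mid b\in a^+\}\!\}\big).$$

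The *census* of radius $k$ is $\mathrm{cen}_k(F,E,E')=\{\!\{v_k(a)\mid a\in A\}\!\}$.

**Example 2.** Let $E=\{a,c\}$ and $E'=\emptyset$. The cycle $a\to b\to c\to d\to a$ has the same census, at every radius, as the AF with the mutual attacks $a\leftrightarrow b$ and $c\leftrightarrow d$. A view unfolds a neighbourhood into a tree. Rankings that can also see short cycles are treated in Section 5.2.

Every ranking has a most plausible set, so none satisfies $\mathsf{st}$-generalisation [5]. To include semantics that may have no extension, we allow even the best sets to be rejected.

**Definition 2.** A *cut-off* for $\tau$ assigns to every AF a family $P(F)\subseteq 2^A$ such that $E\in P(F)$ and $E'\sqsupseteq_F E$ imply $E'\in P(F)$. The pair $(\tau,P)$ is a *representation* of $\sigma$ if $\sigma(F)=\max_\tau(F)\cap P(F)$ for all $F$.

We identify a ranking with the pair that has the trivial cut-off $P(F)=2^A$. For such pairs, representation is $\sigma$-generalisation. In a finite preorder every non-maximal element lies strictly below a maximal one. Hence every representation satisfies

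$$E\in P(F)\setminus\sigma(F)\ \Longrightarrow\ E'\sqsupset_F E\text{ for some }E'\in\sigma(F).\tag{2}$$

**Definition 3.** Let $\rho:\mathbb N\to\mathbb N$. The pair $(\tau,P)$ is *$\rho$-local* if the following holds for all AFs $F,G$ with $n$ arguments, all $E,E'\in\mathsf{co}(F)$ and all $D,D'\in\mathsf{co}(G)$. If $\mathrm{cen}_{\rho(n)}(F,E,E')=\mathrm{cen}_{\rho(n)}(G,D,D')$, then

$$E\sqsupseteq_F E'\iff D\sqsupseteq_G D'\qquad\text{and}\qquad E\in P(F)\iff D\in P(G).$$

The pair is *local* if it is $\rho$-local for some $\rho(n)=o(\sqrt n)$.

The census of $(E,E')$ determines that of $(E',E)$, so strict comparisons are preserved too. Locality does not require computability, and it does not restrict comparisons that involve a non-complete set.

**Proposition 1.**

(a) *Every lexicographic combination of standard base relations is $1$-local.*

(b) *Each of $\mathsf{gr},\mathsf{co},\mathsf{pr},\mathsf{st},\mathsf{sst}$ has a $1$-local representation. For $\mathsf{gr}$, $\mathsf{co}$ and $\mathsf{st}$ the ranking can be total.*

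We make no such claim for the rankings of [5] that use Copeland aggregation, gradual semantics or numbers of extensions.

## 4. A Characterisation of Dung's Semantics

### 4.1. Principles and Main Result

We need two special cases of directionality. The first says that an argument that attacks nothing has no influence on the others. The second says that an unconnected component has no influence unless it destroys all extensions.

**Definition 4.** An extension semantics $\sigma$ satisfies

- *sink invariance* if $\sigma(F{\downarrow}(A\setminus\{a\}))=\{E\setminus\{a\}\mid E\in\sigma(F)\}$ for every $F=(A,R)$ and every $a\in A$ with $a^+=\emptyset$;
- *weak non-interference* if $\sigma(F)=\{E\cap A\mid E\in\sigma(F\sqcup G)\}$ for all $F=(A,R)$ and $G$ with $\sigma(F\sqcup G)\ne\emptyset$.

**Theorem 2.** *Let $\sigma$ be a non-trivial complete-based semantics. The following are equivalent.*

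1. *$\sigma$ satisfies sink invariance and weak non-interference and has a local representation.*
2. *$\sigma\in\{\mathsf{gr},\mathsf{co},\mathsf{pr},\mathsf{st}\}$.*

None of the assumptions mentions minimality, maximality or stability. In terms of the principles for rankings, the result reads as follows.

**Corollary 3.** *Let $\tau$ be a local extension-ranking semantics that satisfies $\mathsf{ad}$-soundness and strong reinstatement, or more generally $\mathsf{co}$-soundness. Then $\max_\tau$ satisfies directionality if and only if $\tau$ satisfies $\mathsf{gr}$-, $\mathsf{co}$- or $\mathsf{pr}$-generalisation.*

So every other non-trivial, directional, complete-based semantics has no local representation. This includes the ideal semantics, which answers the question of Example 1.

**Example 3.** The four main assumptions are independent. Each of the following semantics satisfies all but one of them.

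- $\mathsf{ad}$ is not complete-based. It is represented by placing the admissible sets in one class above all others, which is $0$-local.
- $\mathsf{sst}$ violates sink invariance.
- $F\mapsto\mathsf{gr}(F)\cup\mathsf{st}(F)$ violates weak non-interference. For a $1$-local ranking, put the non-complete sets at the bottom and prefer subsets among the non-stable complete extensions. Leave each stable extension incomparable to all other complete extensions.
- $\mathsf{id}$ has no local representation.

### 4.2. Kinds of Pairs

The proof shows that, under sink invariance, only a finite invariant of a pair of complete extensions matters for rejecting one of them.

**Definition 5.** Let $E,E'\in\mathsf{co}(F)$. The *kind* $\langle E,E'\rangle_F$ is the least subset of $\{0,\frac12,1\}^2$ that contains all pairs $(\lambda_E(a),\lambda_{E'}(a))$ and is closed under componentwise $\mathrm{nor}$ of every arity, including zero. The *position* of $(E,E')$ says which of five cases holds: $E=E'$; $E\subset E'$; $E\supset E'$; the sets are incomparable and their union is conflict-free; their union is not conflict-free.

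The kind consists of the pairs of labels that can be produced by adding arguments downstream without creating cycles. Let $B=\{(0,0),(1,1)\}$ and $\Delta=B\cup\{(\frac12,\frac12)\}$.

**Lemma 4.**

(a) *$\langle E,E\rangle_F$ is $B$ if $E$ is stable, and $\Delta$ otherwise.*

(b) *Every pair of distinct stable extensions has kind $\{0,1\}^2$.*

(c) *For pairs that leave a common argument undecided, the kind depends only on the position, and not on the AF.*

**Definition 6.** Let $\sigma$ be complete-based and let $\mathcal C$ be a class of AFs. A kind is *tolerated on $\mathcal C$* if it equals $\langle D,D'\rangle_H$ for some $H\in\mathcal C$, $D\in\sigma(H)$ and $D'\in\mathsf{co}(H)$. The semantics has the *witness property on $\mathcal C$* if, for every $F\in\mathcal C$ and $E\in\mathsf{co}(F)\setminus\sigma(F)$, there is a *witness* $E'\in\sigma(F)\cup\{E\}$ such that $\langle E,E'\rangle_F$ is not tolerated on $\mathcal C$.

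In other words, whenever $E$ is rejected, it is rejected for a reason that is decisive in every AF of the class. The next proposition is the central step.

**Proposition 5.** *If $\sigma$ is complete-based, satisfies sink invariance and has a local representation, then it has the witness property on the class of all AFs.*

The idea is as follows. Suppose that a pair in $F$ and a pair in $H$ have the same kind. Then acyclic frameworks can convert the labels of either pair into those of the other. We unroll $F$ and $H$ into acyclic modules and join these in a ring by the two converters. A switch of attacks inside a module cuts the ring open and restores an unattacked copy of the original AF, without changing any view of the relevant radius. One of the two possible cuts gives $F$ followed by an acyclic part, and the other gives $H$ followed by an acyclic part. A local ranking cannot distinguish the results.

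Under the witness property, $E\in\mathsf{co}(F)$ is a $\sigma$-extension exactly if all kinds $\langle E,E'\rangle_F$ are tolerated. So only finitely many semantics satisfy the assumptions of Proposition 5. Weak non-interference leaves four non-trivial ones.

**Proposition 6.** *Let $\mathcal C$ be closed under renaming and disjoint union, and contain the empty AF and a directed cycle of odd length. Let $\sigma$ be non-trivial and complete-based, satisfy weak non-interference, and have the witness property on $\mathcal C$. Then $\sigma$ coincides on $\mathcal C$ with one of $\mathsf{gr},\mathsf{co},\mathsf{pr},\mathsf{st}$.*

## 5. Other Notions of Locality

### 5.1. Sublinear Radius

Let $pF$ be the disjoint union of $p$ copies of $F$, and let $pE$ be the union of the copies of $E$. The following principle is adapted from voting theory [11].

**Definition 7.** The pair $(\tau,P)$ is *homogeneous* if for all $F$, $p\ge1$ and $E,E'\in\mathsf{co}(F)$ we have $E\sqsupseteq_FE'$ iff $pE\sqsupseteq_{pF}pE'$, and $E\in P(F)$ iff $pE\in P(pF)$.

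Replication preserves inclusions and multiplies all cardinalities by $p$. So the lexicographic combinations and the representations of Proposition 1 are homogeneous. Under this principle, the characterisation holds for every sublinear radius and fails at linear radius.

**Theorem 7.**

(a) *Theorem 2 remains true if "local" is replaced by "homogeneous and $\rho$-local for some $\rho(n)=o(n)$".*

(b) *Continuum many directional complete-based semantics are generalised by homogeneous rankings that are $\rho$-local for $\rho(n)=n$.*

### 5.2. First-order Definable Rankings

The *$k$-ball* of $a$ in $(F,E,E')$ is the substructure of $(A,R,E,E')$ induced by the arguments at undirected distance at most $k$ from $a$, with $a$ distinguished.

**Definition 8.** The pair $(\tau,P)$ is *$k$-ball-local* if it satisfies Definition 3 with the census replaced by the multiset of isomorphism types of $k$-balls.

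Call $(\tau,P)$ *first-order definable* if, for complete $E$ and $E'$, the statements $E\sqsupseteq_FE'$ and $E\in P(F)$ are expressed by fixed first-order sentences about $(A,R,E,E')$. Hanf locality [12, 13] states that every first-order sentence has a $k$ such that its truth in a finite structure is determined by the multiset of isomorphism types of $k$-balls. Hence first-order definable pairs are $k$-ball-local for some $k$.

The *girth* of an AF is the least length of a cycle when directions are ignored, or $\infty$ if there is none. A self-attack has length $1$ and a mutual attack has length $2$. A semantics is *subdivision invariant* if replacing an attack $a\to b$ by $a\to a'\to a''\to b$, with new arguments $a',a''$, leaves the extensions unchanged after restriction to the old arguments.

**Theorem 8.** *Let $\sigma$ be non-trivial and complete-based, satisfy sink invariance and weak non-interference, and have a $k$-ball-local representation. Then there is $\sigma'\in\{\mathsf{gr},\mathsf{co},\mathsf{pr},\mathsf{st}\}$ with $\sigma(F)=\sigma'(F)$ for all $F$ of girth greater than $2k+1$. If $\sigma$ is also subdivision invariant, then $\sigma=\sigma'$.*

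**Example 4.** The girth condition cannot simply be dropped. Let $U(F)$ be the union of all unattacked sets that consist of two mutually attacking arguments. Put the non-complete sets at the bottom, and compare complete extensions by $E\cap U(F)\supseteq E'\cap U(F)$. This ranking is first-order definable, and its most plausible sets satisfy directionality (Lemma 12). The empty set is most plausible in a directed $4$-cycle but not in a $2$-cycle, so the semantics is none of Dung's four.

## 6. Totality and the Ideal and Eager Semantics

The construction behind Proposition 5 also gives results on semantics that are not directional, and on total rankings.

**Theorem 9.** *Let $(\tau,P)$ be a representation of $\sigma$ that is local, or $k$-ball-local for some $k$.*

(a) *If $\mathsf{sst}(F)\subseteq\sigma(F)\subseteq\mathsf{pr}(F)$ for all $F$, then $\tau$ is not total.*

(b) *$\sigma$ is neither the ideal nor the eager semantics.*

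A message-passing neural network with a fixed number of layers, whose only input feature is membership in $E$, computes a score that depends only on a census of fixed radius [10]. By (a), the highest-scoring sets cannot be exactly the preferred extensions in all AFs. This remains so if only complete extensions compete, and likewise for semi-stable extensions.

Part (a) also corrects a statement in [5]. The cardinality-based ranking $\mathsf{r\text{-}c\text{-}sst}$ is total and local, so it cannot satisfy $\mathsf{sst}$-generalisation as claimed there.

**Example 5.** Let $a\leftrightarrow b$, $a\to c$, $b\to d$ and $b\to e$, and let $c,d,e$ attack themselves. Both $\{a\}$ and $\{b\}$ are semi-stable. But $\mathsf{Unatt}(\{a\})=\{d,e\}$ and $\mathsf{Unatt}(\{b\})=\{c\}$, so $\mathsf{r\text{-}c\text{-}sst}$ ranks $\{b\}$ strictly above $\{a\}$.

Table 1 collects Proposition 1 and Theorem 9.

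| | $\mathsf{gr}$ | $\mathsf{co}$ | $\mathsf{st}$ | $\mathsf{pr}$ | $\mathsf{sst}$ | $\mathsf{id}$ | $\mathsf{eg}$ |
|---|---|---|---|---|---|---|---|
| local representation | ✓ | ✓ | ✓ | ✓ | ✓ | X | X |
| total local representation | ✓ | ✓ | ✓ | X | X | X | X |

*Table 1: Existence of local representations. Among the positive entries, only $\mathsf{st}$ needs a cut-off.*

## 7. Related Work

Skiba et al. [4, 5] introduced extension-ranking semantics and constructed rankings for given extension semantics. We address the converse problem. Bengel et al. [14] derive argument rankings from extension rankings under the assumption of $\sigma$-generalisation. Our results say for which $\sigma$ a local ranking can meet this assumption.

The closest precursor of Theorem 2 is due to Caminada [9]. He showed that minimising or maximising the set of arguments with a given label, among complete labellings, gives the grounded, preferred or semi-stable semantics, and that forbidding undecided arguments gives the stable semantics. That result concerns a fixed list of criteria, whereas ours covers all local criteria and all ways of combining them into a preorder.

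Directionality was introduced by Baroni and Giacomin [2], and van der Torre and Vesic [3] survey it together with non-interference. Baumann, Brewka and Ulbricht [15] describe classical semantics through the reduct and modularization. Grossi [16] and Gratie, Florea and Meyer [17] use modal logic and bisimulation to study the definability of extensions. There, a formula describes a single set. Here, only the comparison of two sets and the cut-off are constrained, and maximisation ranges over all sets.

Several of our tools come from elsewhere. Switching two locally indistinguishable edges is a standard argument in finite model theory, used by Fagin, Stockmeyer and Vardi [12] for connectivity. The use of coverings against local computation goes back to Angluin [18]. Giacomin, Linsbichler and Woltran [19] study AFs as devices that compute three-valued functions. Our kinds are subalgebras of the square of the three-element Kleene algebra, which are familiar from duality theory [20]. What we add is the ring construction, which carries a comparison between two unrelated AFs while preserving exact counts, and the classification that follows from it.

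## 8. Conclusion

We determined which non-trivial complete-based semantics with sink invariance and weak non-interference can be obtained from local extension rankings with cut-offs. They are exactly Dung's four. Thus, within these principles, new local base relations and new pairwise aggregation methods can refine the lower levels of a ranking, but cannot produce a new semantics at its top.

Two questions remain open. Without homogeneity, we do not know where between radius $\sqrt n$ and radius $n$ the characterisation first fails. We also have no classification of semantics that are not complete-based, such as those built on naive or weakly admissible sets.

## Appendix A. Technical Proofs of Section 3

**Proof of Proposition 1.** (a) The first three standard base relations tie all complete extensions. The view $v_1(a)$ determines whether $a$ belongs to $E$, $E'$, $\mathsf{Unatt}(E)$ and $\mathsf{Unatt}(E')$. So the census of radius $1$ determines the outcome of every standard base relation, and hence of every lexicographic combination.

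(b) Put all non-complete sets in one bottom class. Among complete extensions, prefer smaller cardinality for $\mathsf{gr}$, tie all sets for $\mathsf{co}$, prefer supersets for $\mathsf{pr}$, and prefer a $\subseteq$-smaller $\mathsf{Unatt}$ for $\mathsf{sst}$. For $\mathsf{st}$, use two classes, with the stable extensions on top, and let $P=\mathsf{st}$. These representations are $1$-local as in (a). ∎

## Appendix B. Technical Proofs of Section 4

### B.1. Kinds

**Proof of Lemma 4.** Every kind contains $\mathrm{nor}()=(1,1)$ and is closed under $(x,y)\mapsto(1-x,1-y)$. The sets $B$, $\Delta$ and $\{0,1\}^2$ are closed under $\mathrm{nor}$. This gives (a) and (b).

In (c), the kind contains $\Delta$. Unary $\mathrm{nor}$ groups the other six points into

$$Q_1=\{(1,\tfrac12),(0,\tfrac12)\},\quad Q_2=\{(\tfrac12,1),(\tfrac12,0)\},\quad Q_3=\{(1,0),(0,1)\}.$$

Say that $Q_i$ occurs if it contains the pair of labels of some argument. The kind is determined by which $Q_i$ occur.

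The set $Q_3$ occurs exactly if $E\cup E'$ is not conflict-free. In that case the kind contains $\mathrm{nor}((1,0),(\frac12,\frac12))=(0,\frac12)$ and, symmetrically, $(\frac12,0)$. So it contains all nine points.

Suppose that $Q_3$ does not occur. Then any $a\in E\setminus E'$ has the labels $(1,\frac12)$. Conversely, $E\subseteq E'$ implies $E^+\subseteq E'^+$, which excludes $Q_1$. Thus $Q_1$ occurs iff $E\not\subseteq E'$, and likewise $Q_2$ occurs iff $E'\not\subseteq E$. ∎

### B.2. The Ring Construction

Call $G$ an *acyclic expansion* of $F=(A,R)$ if $A$ is unattacked in $G$, $G{\downarrow}A=F$, and the remaining arguments induce no directed cycle. Such a $G$ arises by repeatedly adding an argument that attacks nothing at the time. By (1), every $E\in\mathsf{co}(F)$ extends to exactly one $\widehat E\in\mathsf{co}(G)$, and all complete extensions of $G$ arise in this way. So for a complete-based, sink invariant $\sigma$,

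$$E\in\sigma(F)\iff\widehat E\in\sigma(G).\tag{3}$$

For an AF $X$ and a directed graph $T$, the AF $X\times T$ has the arguments $(a,u)$, and $(a,u)$ attacks $(b,w)$ iff $a\to b$ in $X$ and $u\to w$ in $T$. We call $(a,u)$ the *copy of $a$ at $u$*.

Let $C_p$ be the directed cycle of length $p$. Thus $C_1$ is a loop, and we identify $X\times C_1$ with $X$. Giving every copy of $a$ the label $\lambda_E(a)$ turns $E\in\mathsf{co}(X)$ into a complete extension of $X\times C_p$, its *lift*. In an acyclic expansion of $X\times C_p$, we write $\widehat E$ for the complete extension that extends the lift.

**Definition 9.** A *scaffold* of *period* $p\geq1$ consists of

- a finite tree $T$ whose edges point away from its root, called the *entry*;
- two edges $s\to t$ and $s'\to t'$, with a directed path of length $p-1$ from $t$ to $s'$;
- a node called the *exit*, which is reachable from $t$ but not from $t'$.

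It has *depth* $r$ if $s,t,s',t'$ are at undirected distance at least $r$ from the entry and the exit, and $v_r(s)=v_r(s')$ and $v_r(t)=v_r(t')$ hold in $(T,\emptyset,\emptyset)$. The graph $T^\circ$ results from replacing the two edges by $s\to t'$ and $s'\to t$.

The graph $T^\circ$ has two components. The component $T^{\rm cyc}$ is a cycle $C_p$ with trees pointing away from it, and it contains the exit. The component $T^{\rm rest}$ is a tree rooted at the entry.

The *comb* for $r$ is the following scaffold. Put $N=3r+3$. The nodes are $(i,j)$ with $-N\le i\le N$ and $0\le j\le N$. The *spine* has the edges $(i,0)\to(i+1,0)$, and the *teeth* have the edges $(i,j)\to(i,j+1)$. The entry is $(-N,0)$, the exit is $(0,N)$, and

$$s=(-1,0),\qquad t=s'=(0,0),\qquad t'=(1,0).$$

The radius-$r$ neighbourhoods of these three nodes are translates of each other. So the comb has period $1$, depth $r$ and $O(r^2)$ nodes. Its component $T^{\rm cyc}$ is the middle tooth with a loop at $(0,0)$.

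**Lemma 10.** *Let $T$ be a scaffold of depth $r$. Let $Y$ contain $X\times T$ as an induced subframework, and suppose that every attack between $X\times T$ and the rest of $Y$ involves a copy at the entry or the exit. Let $Y^\circ$ result from replacing $X\times T$ by $X\times T^\circ$. Let $\lambda,\lambda'$ be labellings that are constant on the copies of each argument of $X$.*

(a) *Each of $\lambda,\lambda'$ solves (1) in $Y$ iff it does so in $Y^\circ$.*

(b) *With respect to the sets $\lambda^{-1}(1)$ and $\lambda'^{-1}(1)$, every argument has the same view of radius $r$ in $Y$ and in $Y^\circ$.*

*Proof.* In passing from $Y$ to $Y^\circ$, the attackers of an argument change only in that copies $(b,s)$ are replaced by $(b,s')$, or conversely. Its targets change only in that copies $(b,t)$ are replaced by $(b,t')$, or conversely. This proves (a).

For (b), we first show the following by induction on $k$. If two nodes $u,u'$ have distance at least $k$ from the entry and the exit, and $v_k(u)=v_k(u')$ in $T$, then $v_k(a,u)=v_k(a,u')$ in $Y$ for all $a$.

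For $k=0$ this is the assumption on the labellings. For $k+1$, neither node is the entry or the exit. So the attackers of $(a,u)$ form $a^-\times u^-$ and its targets form $a^+\times u^+$, and similarly for $u'$. The equality $v_{k+1}(u)=v_{k+1}(u')$ gives $v_k(u)=v_k(u')$ and bijections $u^-\to u'^-$ and $u^+\to u'^+$ that preserve $v_k$. All these nodes have distance at least $k$ from the entry and the exit. By induction, the three components of $v_{k+1}(a,u)$ and $v_{k+1}(a,u')$ agree.

Hence $v_k(b,s)=v_k(b,s')$ and $v_k(b,t)=v_k(b,t')$ in $Y$ for all $b$ and all $k\le r$. Views of radius $0$ agree in $Y$ and $Y^\circ$. Suppose that views of radius $k<r$ agree. The replacements described above exchange arguments with equal $v_k$, so views of radius $k+1$ agree as well. ∎

**Lemma 11.** *Let $m\ge1$ and $E,E'_1,\dots,E'_m\in\mathsf{co}(F)$. For each $i$, let $D_i,D'_i\in\mathsf{co}(H_i)$ satisfy $\langle E,E'_i\rangle_F=\langle D_i,D'_i\rangle_{H_i}$. There is a constant $c$ such that, for every scaffold $T$ of period $p$ and depth $r$, there are AFs $Z,Z_1,\dots,Z_m$ on a common set of at most $c|T|$ arguments with the following properties.*

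(a) *$Z$ is an acyclic expansion of $F\times C_p$, and $Z_i$ is an acyclic expansion of $H_i\times C_p$.*

(b) *The extensions $\widehat E,\widehat E'_i$ of $Z$ equal the extensions $\widehat D_i,\widehat D'_i$ of $Z_i$, with the same labellings.*

(c) *$\mathrm{cen}_r(Z,\widehat E,\widehat E'_i)=\mathrm{cen}_r(Z_i,\widehat E,\widehat E'_i)$.*

*Proof.* Write $\alpha_i=(\lambda_E,\lambda_{E'_i})$ and $\beta_i=(\lambda_{D_i},\lambda_{D'_i})$. For each argument $b$ of $H_i$, the pair $\beta_i(b)$ lies in $\langle E,E'_i\rangle_F$. So it is the value under $\alpha_i$ of a $\mathrm{nor}$-term whose variables are arguments of $F$. Since $x=\mathrm{nor}(\mathrm{nor}(x))$, we may assume that the term is not a variable.

These terms define a *converter* $M_i$ from a copy of the arguments of $F$ to a copy of the arguments of $H_i$. A variable is represented by the copy of that argument of $F$. The root of the term for $b$ is represented by the copy of $b$. Every other occurrence of $\mathrm{nor}$ is represented by a new argument. The representative of each occurrence of $\mathrm{nor}$ is attacked by the representatives of its immediate subterms. If the inputs carry $\alpha_i$ and the outputs have no other attackers, then (1) forces the outputs to carry $\beta_i$. In the same way we obtain a converter $M'_i$ that turns $\beta_i$ into $\alpha_i$. The converters do not depend on $T$.

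The AF $Z$ consists of a single $F\times T^{\rm cyc}$ and $m$ disjoint branches attached to it:

$$F\times T^{\rm cyc}\ \xrightarrow{\ M_i\ }\ H_i\times T\ \xrightarrow{\ M'_i\ }\ F\times T^{\rm rest}\qquad(i=1,\dots,m).$$

Each converter leads from the copies at the exit on its left to the copies at the entry on its right. Every branch has its own $F\times T^{\rm rest}$. The size bound is clear. The part $F\times C_p$ is unattacked, and every other attack runs along a tree edge or through a converter from left to right. So $Z$ is an acyclic expansion of $F\times C_p$.

Fix $i$ and consider the labellings of $\widehat E$ and $\widehat E'_i$. Every node other than the entry has exactly one predecessor, and $\alpha_i$ solves (1) in $F$ componentwise. So $\alpha_i$ propagates unchanged through $F\times T^{\rm cyc}$. The converter $M_i$ produces $\beta_i$, which propagates unchanged through $H_i\times T$. Then $M'_i$ produces $\alpha_i$, which propagates through the $i$-th $F\times T^{\rm rest}$.

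The shared $F\times T^{\rm cyc}$ and the $i$-th $F\times T^{\rm rest}$ together form $F\times T^\circ$. Replace this by $F\times T$ and call the result $Y_i$. In $Y_i$, replace $H_i\times T$ by $H_i\times T^\circ$ and call the result $Z_i$. Both $F\times T$ and $H_i\times T$ satisfy the assumptions of Lemma 10 in $Y_i$. In particular, the other branches are attached only at the exit. Applying the lemma twice, we find that the two labellings solve (1) in $Z_i$, and that all views of radius $r$ agree in $Z$, $Y_i$ and $Z_i$. This gives (c).

The AF $Z_i$ has the form

$$H_i\times T^{\rm cyc}\ \xrightarrow{\ M'_i\ }\ F\times T\ \xrightarrow{\ M_i\ }\ H_i\times T^{\rm rest},$$

with the acyclic branches $j\neq i$ attached at the exit of $F\times T$. So it is an acyclic expansion of $H_i\times C_p$, which gives (a). The two labellings restrict to the lift of $\beta_i$ on $H_i\times C_p$, which gives (b). ∎

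### B.3. The Classification

**Proof of Proposition 5.** Let $(\tau,P)$ be a $\rho$-local representation with $\rho(n)=o(\sqrt n)$. Suppose that $E\in\mathsf{co}(F)\setminus\sigma(F)$ has no witness. List $\sigma(F)\cup\{E\}$ as $E'_1,\dots,E'_m$. For each $i$ there are $H_i$, $D_i\in\sigma(H_i)$ and $D'_i\in\mathsf{co}(H_i)$ with $\langle E,E'_i\rangle_F=\langle D_i,D'_i\rangle_{H_i}$.

Apply Lemma 11 with the comb for $r$. The resulting AFs have $n=O(r^2)$ arguments, so $\rho(n)\le r$ for large $r$. Fix such an $r$. By (3),

$$\sigma(Z)\subseteq\{\widehat E'_1,\dots,\widehat E'_m\},\qquad\widehat E\notin\sigma(Z),\qquad\widehat E=\widehat D_i\in\sigma(Z_i)\text{ for all }i.\tag{4}$$

By the last statement, $\widehat E\in P(Z_i)$, and $\widehat E'_i\sqsupset_{Z_i}\widehat E$ fails. The census of radius $r$ determines that of radius $\rho(n)$. So Lemma 11(c) and locality give $\widehat E\in P(Z)$, and $\widehat E'_i\sqsupset_Z\widehat E$ fails for every $i$. Together with the first two statements of (4), this contradicts (2). ∎

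**Proof of Proposition 6.** Toleration refers to $\mathcal C$, and $F$ and $H$ range over $\mathcal C$. Let $O\in\mathcal C$ be an odd directed cycle. Its only complete extension is $\emptyset$, which decides no argument.

*Case 1: $\sigma(O)=\emptyset$.* The witness for $\emptyset$ in $O$ must be $\emptyset$ itself, so $\Delta$ is not tolerated. By Lemma 4(a), $\sigma(F)\subseteq\mathsf{st}(F)$ for all $F$. Apply weak non-interference to the union of the empty AF with any AF that has a $\sigma$-extension. It shows that the empty AF has a $\sigma$-extension, so $B$ is tolerated.

Suppose that $E\in\mathsf{st}(F)\setminus\sigma(F)$. Since $B$ is tolerated, its witness $E'$ differs from $E$. So $E'\in\sigma(F)\subseteq\mathsf{st}(F)$. By Lemma 4(b), $\langle E,E'\rangle_F=\langle E',E\rangle_F$, and this kind is tolerated because $E'\in\sigma(F)$. This is a contradiction, so $\sigma=\mathsf{st}$ on $\mathcal C$.

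*Case 2: $\sigma(O)=\{\emptyset\}$.* Now $\Delta$ is tolerated. We have $\mathsf{co}(F\sqcup O)=\mathsf{co}(F)$, and none of these extensions is stable in $F\sqcup O$. So none can be its own witness there, and therefore $\sigma(F\sqcup O)\neq\emptyset$. Weak non-interference gives $\sigma(F\sqcup O)=\sigma(F)\ne\emptyset$.

If $\sigma=\mathsf{co}$ on $\mathcal C$, we are done. Otherwise, consider any $F$ and any $E\in\mathsf{co}(F)\setminus\sigma(F)$. Let $E'\in\sigma(F)$ be a witness for $E$ in $F\sqcup O$.

No pair $(D,D')$ with $D\in\sigma(H)$ and $D'\in\mathsf{co}(H)$ has the same position as $(E,E')$. Indeed, Lemma 4(c) would then give $\langle E,E'\rangle_{F\sqcup O}=\langle D,D'\rangle_{H\sqcup O}$, which is tolerated. Taking $(D,D')=(E',E)$ excludes the three symmetric positions. Hence one of the following holds.

- (i) $E'\subset E$, and no $\sigma$-extension of an AF in $\mathcal C$ has a complete proper subset.
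- (ii) $E\subset E'$, and no $\sigma$-extension of an AF in $\mathcal C$ has a complete proper superset.

If (i) holds for some $F$ and $E$, then all $\sigma$-extensions on $\mathcal C$ are grounded. As they always exist, $\sigma=\mathsf{gr}$ on $\mathcal C$. Otherwise (ii) holds for every omitted complete extension, and there is at least one. Then all $\sigma$-extensions on $\mathcal C$ are preferred, and no omitted complete extension is. So $\sigma=\mathsf{pr}$ on $\mathcal C$. ∎

**Proof of Theorem 2.** Propositions 5 and 6 show that 1 implies 2. Conversely, the four semantics have local representations by Proposition 1. Both principles follow from directionality for $\mathsf{gr}$, $\mathsf{co}$ and $\mathsf{pr}$. For $\mathsf{st}$, (1) shows that $\widehat E$ is stable in an acyclic expansion iff $E$ is stable. Moreover, the stable extensions of $F\sqcup G$ are the unions of one stable extension from each part. ∎

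**Proof of Corollary 3.** Let $E$ be admissible and defend some $a\notin E$. By Dung's fundamental lemma [1], $E\cup\{a\}$ is admissible, so strong reinstatement gives $E\cup\{a\}\sqsupset_FE$. Thus $\mathsf{ad}$-soundness and strong reinstatement imply $\mathsf{co}$-soundness.

If $\max_\tau$ is directional, Theorem 2 applies to it. It cannot be $\mathsf{st}$, since it is never empty. The converse holds because $\mathsf{gr}$, $\mathsf{co}$ and $\mathsf{pr}$ are directional. ∎

## Appendix C. Technical Proofs of Section 5

### C.1. Technical Proofs of Section 5.1

**Proof of Theorem 7(a).** The representations of Proposition 1 are homogeneous. So by Proposition 6 it suffices to prove the witness property under the new assumption.

Let $X$ be an AF with $\ell$ arguments and let $p>3^\ell$ be prime. We claim that $\sigma(X\times C_p)$ consists exactly of the lifts of the members of $\sigma(X)$.

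Let $\Gamma$ map a labelling of $X$ to the labelling given by the right-hand side of (1). A solution of (1) in $X\times C_p$ is a cyclic sequence $\lambda_0,\dots,\lambda_{p-1}$ with $\lambda_{j+1}=\Gamma(\lambda_j)$. The least period of $\lambda_0$ under $\Gamma$ divides $p$ and is at most $3^\ell$, so it is $1$. Thus all complete extensions of $X\times C_p$ are lifts.

For a pair of lifts, induction on the radius shows that $(a,u)$ has the same view in $X\times C_p$ as $a$ has in $X$. So $X\times C_p$ and $pX$ have the same censuses. By locality and homogeneity, lifting preserves and reflects both comparisons and membership in $P$. By (2), a complete extension belongs to $\sigma$ iff it belongs to $P$ and no complete extension is strictly above it. The claim follows.

For an odd prime $p=2r+1$, let $T$ be the path $0\to1\to\dots\to3p$, with entry $0$, exit $p+r$, and

$$s=p-1,\qquad t=p,\qquad s'=2p-1,\qquad t'=2p.$$

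These four nodes have distance at least $r$ from the exit and from both ends of the path. So $T$ is a scaffold of period $p$ and depth $r$, with $O(r)$ nodes.

Now suppose that $E$ has no witness, and choose $E'_i,H_i,D_i,D'_i$ as in the proof of Proposition 5. Apply Lemma 11 with this path. Take $p$ so large that the claim applies to $F$ and all $H_i$, and that $\rho(n)\le r$. The latter is possible because $n=O(r)$ and $\rho(n)=o(n)$. The claim and (3) give (4). As before, (4), Lemma 11(c) and $\rho$-locality contradict (2). ∎

**Lemma 12.** *Let $U$ assign an unattacked set to every AF, such that $U(F{\downarrow}V)=U(F)\cap V$ for all unattacked $V$. Let $\tau_U$ put the non-complete sets in one bottom class and compare complete extensions by $E\cap U(F)\supseteq E'\cap U(F)$. Then $\max_{\tau_U}$ is the semantics*

$$\sigma_U(F)=\{E\in\mathsf{co}(F)\mid E\cap U(F)\in\mathsf{pr}(F{\downarrow}U(F))\},$$

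*and it satisfies directionality.*

*Proof.* The description of $\max_{\tau_U}$ follows from the directionality of $\mathsf{co}$. Let $V$ be unattacked and put $W=U(F)$. If $E\in\sigma_U(F)$, then $E\cap V\in\sigma_U(F{\downarrow}V)$ by the directionality of $\mathsf{co}$ and $\mathsf{pr}$.

Conversely, let $D\in\sigma_U(F{\downarrow}V)$. Then $D\cap W\in\mathsf{pr}(F{\downarrow}(V\cap W))$, so some $D'\in\mathsf{pr}(F{\downarrow}W)$ has $D'\cap V=D\cap W$. The labellings of $D$ and $D'$ agree on the unattacked set $V\cap W$. Since $V$ and $W$ are unattacked, together they solve (1) on $V\cup W$. By the directionality of $\mathsf{co}$, this solution extends to some $E\in\mathsf{co}(F)$. We have $E\cap W=D'$, so $E\in\sigma_U(F)$, and $E\cap V=D$. ∎

**Proof of Theorem 7(b).** Let $I\subseteq\{1,2,\dots\}$. Let $U_I(F)$ consist of the arguments $a$ such that $|b^-|\in I$ for every $b$ with a directed path to $a$, including $b=a$. This assignment satisfies the assumptions of Lemma 12, and $\tau_{U_I}$ is homogeneous.

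In an AF with $n$ arguments, it suffices to consider paths of length less than $n$. So $v_n(a)$ determines whether $a\in U_I(F)$, and the ranking is $\rho$-local for $\rho(n)=n$.

Finally, let $d\ge1$ and take $d+1$ arguments each of which attacks all the others. Here $\emptyset$ is complete but not preferred, and it is a $\sigma_{U_I}$-extension iff $d\notin I$. So different sets $I$ give different semantics. ∎

### C.2. Technical Proofs of Section 5.2

**Lemma 13.** *In Lemma 10, let $T$ be the comb for $k$ and let $X$ have girth greater than $2k+1$. Then every argument has isomorphic $k$-balls in $Y$ and $Y^\circ$. Consequently, if Lemma 11 is applied with this comb to AFs $F,H_1,\dots,H_m$ of girth greater than $2k+1$, then its part (c) also holds for the multisets of types of $k$-balls.*

*Proof.* Let $W$ be the set of copies at $s$, $t$ and $t'$. The AFs $Y$ and $Y^\circ$ differ only in attacks within $W$. So an argument $y$ has the same distance to $W$ in both. If this distance exceeds $k$, its two balls are identical.

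Otherwise, work in either of the two AFs. A *walk* is a sequence of consecutive attacks, each traversed forwards or backwards. Every walk of length at most $2k+1$ from $y$ stays within distance $3k+1$ of $W$. It therefore visits only arguments $(a,(i,j))$ with $|i|<N$ and $j<N$.

Define a map $q$ into the AF $X\times T^{\rm cyc}$ by $q(a,(i,j))=(a,(0,j))$. At each of the arguments just described, $q$ maps the attackers bijectively to the attackers of the image, and likewise for targets. So every walk of length at most $2k+1$ from $q(y)$ is the image of a unique walk from $y$, its *preimage*.

We claim that the preimage of a closed walk of length at most $2k+1$ is closed. The walk projects to a closed walk in $X$, whose edges form a forest by the girth assumption. So it has equally many forward and backward steps. Its projection to $T^{\rm cyc}$ traverses each tooth edge equally often in both directions, and hence also the loop. In the preimage, the coordinate $i$ changes only at loop steps. It moves to the next spine node at a forward step and to the previous one at a backward step. In $Y^\circ$ the spine skips $0$, and the value $i=0$ never changes. In all cases $i$ returns to its initial value, as do $a$ and $j$. This proves the claim.

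The map $q$ preserves labels and attacks, and it maps the $k$-ball of $y$ onto that of $q(y)$. Let $y_1,y_2$ be reached from $y$ by walks $\omega_1,\omega_2$ of length at most $k$. If $q(y_1)=q(y_2)$, then $q(\omega_1)$ followed by the reverse of $q(\omega_2)$ is closed. Its preimage is closed, and by uniqueness it consists of $\omega_1$ and the reverse of $\omega_2$. Hence $y_1=y_2$. If $q(y_1)$ attacks $q(y_2)$, we insert this attack between the two walks, and the same argument shows that $y_1$ attacks $y_2$.

So in both $Y$ and $Y^\circ$, the $k$-ball of $y$ is isomorphic to that of $q(y)$. The last statement follows because Lemma 11 applies Lemma 10 only with $X=F$ and $X=H_i$. ∎

**Proof of Theorem 8.** Let $\mathcal C$ be the class of AFs of girth greater than $2k+1$. It satisfies the assumptions of Proposition 6.

Suppose that $F\in\mathcal C$ and that $E\in\mathsf{co}(F)\setminus\sigma(F)$ has no witness on $\mathcal C$. Choose $E'_i,H_i,D_i,D'_i$ as in the proof of Proposition 5, now with $H_i\in\mathcal C$. Apply Lemma 11 with the comb for $k$. Again (3) gives (4). By Lemma 13 and ball-locality, $\widehat E\in P(Z)$ and no $\widehat E'_i$ is strictly above $\widehat E$ in $Z$. This contradicts (2). So $\sigma$ has the witness property on $\mathcal C$, and Proposition 6 yields $\sigma'$.

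Subdividing $a\to b$ extends the solutions of (1) bijectively, by $\lambda(a')=1-\lambda(a)$ and $\lambda(a'')=\lambda(a)$. This bijection preserves and reflects inclusion and stability, so $\sigma'$ is subdivision invariant. Subdividing every attack triples the length of every cycle. Repeating this turns any AF into a member of $\mathcal C$, which proves the last statement. ∎

## Appendix D. Technical Proofs of Section 6

**Proof of Theorem 9.** Let $C,C'$ be even and $O,O'$ odd directed cycles, all disjoint. In the ball-local case, take them longer than $2k+1$. The complete extensions of $C$ are $\emptyset$ and the two sets $S_1,S_2$ of alternate arguments. Those of $C'$ are $\emptyset,S'_1,S'_2$. Fix $a_1\in S_1$, $a_2\in S_2$, $a'_1\in S'_1$, and arguments $z$ of $O$ and $z'$ of $O'$. The AFs $F$ and $H$ below have no undirected cycles apart from these, and none of their complete extensions decides $z$ or $z'$.

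In both parts we give pairs $(E,E')$ in $F$ and $(D,D')$ in $H$ with the same position. By Lemma 4(c), they have the same kind. We apply Lemma 11 with $m=1$, using a comb with $\rho(n)\le r$ in the local case and the comb for $k$ in the ball-local case. We will show that

$$\widehat E\notin\sigma(Z),\qquad\widehat E'\in\sigma(Z),\qquad\widehat E\in\sigma(Z_1).\tag{5}$$

By Lemma 11(c) or Lemma 13, the third statement implies that $\widehat E\in P(Z)$ and that $\widehat E'\sqsupset_Z\widehat E$ fails. By (2), some member of $\sigma(Z)$ is strictly above $\widehat E$. This is a contradiction if $\tau$ is total, since then all members of $\sigma(Z)$ are tied. It is also a contradiction if $\sigma(Z)$ has only one member.

(a) Suppose that $\tau$ is total. Let $F$ consist of $C,C',O,O'$ and three further arguments with

$$w^-=\{a_1,a'_1\},\qquad x^-=\{w,z\},\qquad y^-=\{a_1,z'\}.$$

Put $E=S_1$ and $E'=S_2\cup S'_2\cup\{w\}$. Both are complete, and their union is not conflict-free. Let $H=C\sqcup O$ and $(D,D')=(S_1,S_2)$.

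The set $E$ is not preferred, since $S_1\cup S'_1$ is complete. By (3) for $\mathsf{pr}$, the set $\widehat E$ is not preferred in $Z$. The argument $x$ is decided only if $w$ has the label $1$. So $\widehat E'$ is the only complete extension of $Z$ that decides $x$, and it is therefore semi-stable.

The AF $Z_1$ has three complete extensions: $\widehat E$, $\widehat E'$, and the grounded extension, which is contained in $\widehat E'$. By Lemma 11(b), $y$ has the label $0$ under $\widehat E$ and $\frac12$ under $\widehat E'$ in $Z_1$, as it does in $F$. So only $\widehat E$ decides $y$, and it is semi-stable in $Z_1$. This proves (5).

(b) Suppose that $\sigma\in\{\mathsf{id},\mathsf{eg}\}$. Let $F$ consist of $C,O,O'$ and two further arguments with $y_1^-=\{a_1,z\}$ and $y_2^-=\{a_2,z'\}$. Then $\mathsf{co}(F)=\{\emptyset,S_1,S_2\}$. Let $H$ be $C\sqcup O$ with the additional attack $z\to a_2$. Following (1) around $C$ gives $\lambda(a_2)=\min(\lambda(a_2),\frac12)$, so $\mathsf{co}(H)=\{\emptyset,S_1\}$. Put $(E,E')=(D,D')=(S_1,\emptyset)$.

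In $Z$, the set $\widehat S_j$ is the only complete extension that decides $y_j$. So $\widehat S_1$ and $\widehat S_2$ are both semi-stable and preferred. The only complete extension contained in both is $\widehat E'$, whence $\sigma(Z)=\{\widehat E'\}$. In $Z_1$, the set $\widehat E$ is the only preferred extension by (3), and thus also the only semi-stable one. So $\sigma(Z_1)=\{\widehat E\}$. This proves (5). ∎
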